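# Optimal step complexity of average vector field methods for convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The average vector field (AVF) method discretizes the gradient flow so that the objective decreases for every step size. Its known convergence rates nevertheless require smoothness and give step counts polynomial in the condition number $\kappa$. We prove that with independent log-uniform step sizes, $O(\log\kappa\,\log(1/\varepsilon))$ implicit steps reduce the expected optimality gap by a factor $\varepsilon$ on every smooth convex function with quadratic growth. A parameter-free variant has expected gap $O(e^{-\sqrt k/2})$ on every real-valued convex function with a nonempty bounded set of minimizers, differentiable or not. Both results hold for AVF collocation methods of all orders. For each fixed order, no rule for choosing positive step sizes improves these dimension-free step counts by more than a constant factor. The Gonzalez and Itoh–Abe methods need polynomially many steps in $\kappa$, whatever the step sizes. For the second-order AVF method, deterministic geometric cycles cost at most one more logarithmic factor, and a nonsmooth example shows that this loss occurs over a single cycle.

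**Keywords** Convex optimization · Discrete gradient · Average vector field method · Stiffness · Step-size selection

## 1 Introduction

This paper concerns the minimization of a convex function $f:\mathbb R^d\to\mathbb R$ by the discrete gradient method

$$x^{(k+1)}=x^{(k)}-h_k\,\overline\nabla f(x^{(k+1)},x^{(k)}),\qquad h_k>0. \tag{1}$$

A discrete gradient satisfies $\langle\overline\nabla f(y,x),y-x\rangle=f(y)-f(x)$, so (1) decreases $f$ however large $h_k$ is. The standard examples are those of Gonzalez [1] and Itoh and Abe [2], and the average vector field [3],

$$\nabla_{\rm AVF}f(y,x)=\int_0^1\nabla f(x+t(y-x))\,dt .$$

This unconditional stability motivated the use of (1) in optimization [4], but convergence theory has gained little from it. For an $L$-smooth, $\mu$-strongly convex function with $\kappa=L/\mu$, the bounds of Ehrhardt et al. [5] are best at $h\asymp1/L$, where they give $O(\kappa\log(1/\varepsilon))$ steps. The weak discrete gradient (wDG) framework [6] adds momentum and gives the AVF scheme the contraction factor $1-\sqrt{3/(\kappa+2)}$, which is of the same order as for explicit methods. A Riemannian extension is given in [7].

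Ushiyama, Sato and Matsuo [8] asked whether implicit schemes pay off on stiff problems, and found numerical evidence for this using the implicit Euler gradient. They excluded the AVF from their $L^1$-regularized experiments because it is not a wDG there. The implicit Euler method damps stiff components and reaches any accuracy in one sufficiently large step. The AVF method has no such damping: on a quadratic, a very large step almost reflects the iterate through the minimizer.

We therefore address three issues.

1. **The gain from large steps.** How few AVF steps suffice for stiff or nondifferentiable functions? We also treat the AVF collocation methods of order $2s$ [9].
2. **The limits of this gain.** Can adaptive step sizes do better, and do other discrete gradients behave alike?
3. **Deterministic schedules.** Do the classical geometric cycles of step sizes work as they do for linear problems?

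Issue 1 is treated in Sect. 3, and Issues 2 and 3 in Sect. 4. The table lists the resulting step counts for relative accuracy $\varepsilon$, with $\kappa\ge2$, fixed order and suitably chosen parameters. The classes (S) and (C) are defined at the end of this section.

| Step sizes | Smooth, quadratic growth (S) | Convex, possibly nonsmooth (C) |
|---|---|---|
| Constant | $O(\sqrt\kappa\log\frac1\varepsilon)$ | $O(\frac1\varepsilon)$ |
| Geometric cycles ($s=1$) | $O(\log^2\kappa\log\frac1\varepsilon)$ | $O(\log^3\frac1\varepsilon)$ |
| Log-uniform, in expectation | $O(\log\kappa\log\frac1\varepsilon)$ | $O(\log^2\frac1\varepsilon)$ |
| Lower bound for every rule | $\Omega(\log\kappa\log\frac1\varepsilon)$ | $\Omega(\log^2\frac1\varepsilon)$ |

These are counts of implicit steps, so they do not conflict with lower bounds on gradient evaluations.

The closest earlier results concern quadratics, on which the AVF method is the Crank–Nicolson scheme. There the count $\log\kappa\log(1/\varepsilon)$ is classical: it comes from Zolotarev's problem and the alternating direction implicit (ADI) iteration [10, 11]. Root-exponential rates go back to Newman [12]. These arguments rely on spectral decomposition. Random step sizes accelerate explicit gradient descent on quadratic [13] and separable [14] functions. For nonsmooth functions, convergence of randomized Itoh–Abe methods to stationary points is studied in [15]. To our knowledge, no polylogarithmic bound was known for (1) on general convex functions.

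Our starting point is that an AVF step is a proximal step for an auxiliary convex function. We can then integrate over the step size, as in De Giorgi's variational interpolation [16, Sect. 3.1].

Throughout, $X^*$ is the set of minimizers, $f^*$ is the minimum, $\Delta(x)=f(x)-f^*$ and $\Delta_k=\Delta(x^{(k)})$. We use two sets of assumptions.

- **(S)** $f$ is convex and $L$-smooth, $X^*\ne\emptyset$, and $\Delta(x)\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ for all $x$, where $0<\mu\le L$. This includes the $\mu$-strongly convex case and implies $\|\nabla f(x)\|^2\le2L\Delta(x)$. Relative accuracy $\varepsilon$ means $\Delta_k\le\varepsilon\Delta_0$.
- **(C)** $f:\mathbb R^d\to\mathbb R$ is convex and $X^*$ is nonempty and bounded. The set $\{f\le f(x^{(0)})\}$ is then compact. We write $G$ for the largest norm of a subgradient on this set and $R$ for the largest distance from its points to $X^*$. Thus $\Delta_0\le GR$. Relative accuracy $\varepsilon$ means $\Delta_k\le\varepsilon GR$.

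## 2 Preliminary: AVF methods and their potential

Fix $s\ge1$. Let $\mathcal P$ be the space of $\mathbb R^d$-valued polynomials of degree less than $s$, with the $L^2(0,1)$ inner product, and let $\Pi$ be the orthogonal projection onto $\mathcal P$. We identify vectors with constant polynomials.

**Definition 1** An *$\mathrm{AVF}_s$ step* of size $h$ from $x$ is the point $x_h=u(1)$, where $u$ is a polynomial of degree at most $s$ satisfying

$$u(0)=x,\qquad u'=-h\,\Pi\xi$$

for some measurable selection $\xi(t)\in\partial f(u(t))$. Its *decrease* is $D(h)=f(x)-f(x_h)$.

For differentiable $f$, $\mathrm{AVF}_1$ is (1) with $\nabla_{\rm AVF}$, and $\mathrm{AVF}_s$ is Hairer's method of order $2s$ [9].

Write $u(t)=x+tp(t)$ with $p\in\mathcal P$, and define

$$\Phi(p)=\Phi_x(p)=\int_0^1\frac{f(x+tp(t))-f(x)}{t}\,dt,\qquad Bp=(tp)' .$$

The operator $B$ maps $\mathcal P$ to itself and is the identity when $s=1$. Integration by parts gives, for $p\in\mathcal P$ and $e\in\mathbb R^d$,

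$$\langle Bp,p\rangle=\tfrac12\|p\|^2+\tfrac12\|p(1)\|^2,\qquad \langle Bp,e\rangle=\langle p(1),e\rangle. \tag{2}$$

**Proposition 1** *Let $f:\mathbb R^d\to\mathbb R$ be convex. For every $x$ and $h>0$, the $\mathrm{AVF}_s$ step exists and is unique. It corresponds to the unique $p_h\in\mathcal P$ with*

$$g_h:=-Bp_h/h\in\partial\Phi(p_h),$$

*and its decrease is $D(h)=h\|g_h\|^2$. Moreover,*

$$\partial f(x)\subset\partial\Phi(0),\qquad \Phi(0)=0,\qquad \Phi(e)\le f(x+e)-f(x)\quad(e\in\mathbb R^d). \tag{3}$$

*Proof* The integrand of $\Phi$ is convex in $p$ and locally Lipschitz in $p$, uniformly in $t$. Hence $\Phi$ is finite and convex, and its subdifferential is the integral of the subdifferentials [17, Theorem 2.7.2]:

$$\partial\Phi(p)=\{\Pi\xi:\ \xi(t)\in\partial f(x+tp(t))\text{ measurable}\}. \tag{4}$$

Definition 1 thus reads $0\in Bp+h\,\partial\Phi(p)$. This operator is maximal monotone, and it is strongly monotone by (2), so it has exactly one zero.

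The Lipschitz function $t\mapsto f(u(t))$ has derivative $\langle\xi(t),u'(t)\rangle$ almost everywhere. Since $u'\in\mathcal P$, integration gives $D(h)=-\langle\Pi\xi,u'\rangle=h\|g_h\|^2$. Finally, (3) follows from (4) and from $f(x+te)-f(x)\le t(f(x+e)-f(x))$. ∎

For $\zeta\in\partial f(x)$, monotonicity gives $\langle g_h-\zeta,p_h\rangle\ge0$. Together with (2) and (3), this yields

$$\|p_h\|\le2h\|\zeta\|,\qquad \Phi(p_h)\ge-\|\zeta\|\,\|p_h\|. \tag{5}$$

The map $(x,h)\mapsto p_h$ is locally bounded by (5) and has a closed graph, so it is continuous. In particular, the expectations below are well defined.

Minimization formulations of related Crank–Nicolson schemes appear in [18]. The weight $1/t$ is a continuous analogue of the weights used to prove solvability of implicit Runge–Kutta equations [19, Sect. IV.14].

## 3 Convergence with large steps

### 3.1 The decrease integrated over step sizes

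Let $f_b(x)=\min_z\{f(z)+\|z-x\|^2/(2b)\}$ be the Moreau envelope. The quantity $f(x)-f_b(x)\ge0$ is the usual guaranteed decrease of an implicit Euler step of size $b$. A single AVF step may achieve almost none of it. The next theorem shows that it is recovered by integrating over $\log h$.

**Theorem 1** *Let $f:\mathbb R^d\to\mathbb R$ be convex, $\zeta\in\partial f(x)$ and $0<a<b$. Put $c_1=2$, and $c_s=1/2$ for $s\ge2$. Then the $\mathrm{AVF}_s$ steps from $x$ satisfy*

$$\int_a^bD(h)\,\frac{dh}h\ \ge\ c_s\bigl(f(x)-f_b(x)\bigr)-a\|\zeta\|^2. \tag{6}$$

*Proof* First let $s=1$. Then $p_h$ is the maximizer in

$$A(h)=\max_p\Bigl\{-\Phi(p)-\frac{\|p\|^2}{2h}\Bigr\}.$$

For $h<h'$, inserting each maximizer into the other problem gives

$$\|p_h\|^2\Bigl(\frac1{2h}-\frac1{2h'}\Bigr)\le A(h')-A(h)\le\|p_{h'}\|^2\Bigl(\frac1{2h}-\frac1{2h'}\Bigr).$$

In particular, $\|p_h\|$ is nondecreasing. Since $D(h)=\|p_h\|^2/h$, summing over finer and finer partitions of $[a,b]$ gives

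$$\int_a^bD(h)\,\frac{dh}h=2\bigl(A(b)-A(a)\bigr). \tag{7}$$

By (3), $A(b)\ge f(x)-f_b(x)$. Also $\Phi(p)\ge\langle\zeta,p\rangle$, so $A(a)\le a\|\zeta\|^2/2$. This proves (6) for $s=1$.

For $s\ge2$ the operator $B$ is not symmetric, so we follow $\Phi(p_h)$ directly. Let $h<h'$ and $z=p_{h'}-p_h$. Then

$$Bz=-h'(g_{h'}-g_h)-(h'-h)g_h .$$

Take the inner product with $z$. By (2) and the monotonicity of $\partial\Phi$, we obtain $\|z\|\le2(h'-h)\|g_h\|$. Convexity now gives

$$\Phi(p_h)-\Phi(p_{h'})\le-\langle g_h,z\rangle\le2(h'-h)\frac{D(h)}h .$$

Since $D$ is continuous, it follows that

$$\Phi(p_a)-\Phi(p_b)\le2\int_a^bD(h)\,\frac{dh}h. \tag{8}$$

At the lower end, (5) gives $\Phi(p_a)\ge-2a\|\zeta\|^2$. At the upper end, (2) and (3) give, for every $e\in\mathbb R^d$,

$$\begin{aligned}\Phi(p_b)&\le\Phi(e)+\frac{\langle Bp_b,e-p_b\rangle}b\\&\le\Phi(e)+\frac{\langle p_b(1),e\rangle-\frac12\|p_b(1)\|^2}b\le f(x+e)-f(x)+\frac{\|e\|^2}{2b}.\end{aligned}$$

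Hence $\Phi(p_b)\le f_b(x)-f(x)$. Substituting both bounds into (8) proves (6). ∎

For $s=1$ and linear $f$, (6) is an equality. When $X^*\neq\emptyset$, we combine (6) with

$$f(x)-f_b(x)\ge\Delta(x)-\frac{\operatorname{dist}(x,X^*)^2}{2b}. \tag{9}$$

### 3.2 Log-uniform step sizes

We call $h$ *log-uniform on $[a,b]$* if $\log h$ is uniformly distributed on $[\log a,\log b]$. The expected decrease of such a step is the integral in (6) divided by $\log(b/a)$.

**Theorem 2** *Assume (S), and let the $h_k$ be independent and log-uniform on $[c_s/(8L),\,4/\mu]$. Then $\mathrm{AVF}_s$ satisfies*

$$\mathbb E\,\Delta_k\le\Bigl(1-\frac1{\log(16\kappa)}\Bigr)^k\Delta_0\quad(s=1),\qquad \mathbb E\,\Delta_k\le\Bigl(1-\frac1{4\log(64\kappa)}\Bigr)^k\Delta_0\quad(s\ge2).$$

*Proof* For these endpoints $a$ and $b$, assumption (S) gives $\operatorname{dist}(x,X^*)^2/(2b)\le\Delta(x)/4$ and $a\|\nabla f(x)\|^2\le c_s\Delta(x)/4$. By (9), the integral in (6) is at least $c_s\Delta(x)/2$. Divide by $\log(b/a)=\log(32\kappa/c_s)$, apply the result conditionally on $x^{(k)}$, and iterate. ∎

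If the interval is widened gradually, neither smoothness nor any knowledge of $f$ is needed.

**Theorem 3** *Assume (C). Fix any $\tau>0$, and let $h_k=\tau\exp(\sqrt{k+1}\,U_k)$, where the $U_k$ are independent and uniform on $[-1,1]$. Then, for every $s$, $\mathrm{AVF}_s$ satisfies*

$$\mathbb E\,\Delta_k\le5\Bigl(\tau G^2+\frac{R^2}{4\tau}\Bigr)e^{-\sqrt{k+1}/2}.$$

*Moreover, $\Delta_k=O(k^2e^{-\sqrt k/2})$ almost surely.*

*Proof* Put $J_k=\sqrt{k+1}$ and $K=\tau G^2+R^2/(4\tau)$, so that $\Delta_0\le GR\le K$. The iterates remain in the initial sublevel set. Inequality (6) holds with the constant $1/2$ for every $s$. Together with (9), it gives

$$\mathbb E\,\Delta_{k+1}\le\Bigl(1-\frac1{4J_k}\Bigr)\mathbb E\,\Delta_k+\frac{Ke^{-J_k}}{2J_k}.$$

Let $y_k=e^{J_k/2}\,\mathbb E\,\Delta_k$. Since $(J_{k+1}-J_k)/2\le1/(4J_k)\le1/4$, we have

$$y_{k+1}\le y_k+e^{1/4}K\,\frac{e^{-J_k/2}}{2J_k}.$$

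The sum of the last fraction over $k\ge0$ is at most $\int_0^\infty e^{-\sqrt m/2}(2\sqrt m)^{-1}dm=2$. Hence $y_k\le(e^{1/2}+2e^{1/4})K\le5K$. The almost sure bound follows from Markov's inequality and the Borel–Cantelli lemma. ∎

The choice $\tau=R/(2G)$ gives $K=GR$.

For comparison, the same potential gives rates for constant steps. It shows that the order $\sqrt\kappa$ does not require momentum.

**Proposition 2** *Let $s\ge1$ and $h_k=h$. Under (C), $\Delta_k\le(2G\sqrt h+R/\sqrt h)^2/k$ for every $h>0$ and $k\ge1$. Under (S), the choice $h=1/(2\sqrt{\mu L})$ gives $\Delta_k\le(1-1/(16\sqrt\kappa))^k\Delta_0$.*

*Proof* Let $x+e$ be the minimizer nearest to $x$, and let $\zeta\in\partial f(x)$. Since $\langle g_h,p_h\rangle\le0$, (3) and (5) give

$$-\|\zeta\|\,\|p_h\|\le\Phi(p_h)\le\Phi(e)+\langle g_h,p_h-e\rangle\le-\Delta(x)+\|g_h\|\,\|e\|.$$

By (2), $\|p_h\|\le2\|Bp_h\|=2\sqrt{hD(h)}$. Therefore

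$$\Delta(x)\le\bigl(2\|\zeta\|\sqrt h+\|e\|/\sqrt h\bigr)\sqrt{D(h)}.$$

Under (C), this shows that $1/\Delta_k$ increases by at least $(2G\sqrt h+R/\sqrt h)^{-2}$ per step, as long as $\Delta_k>0$. Under (S) with the stated $h$, the bracket is at most $4\kappa^{1/4}\sqrt{\Delta(x)}$, so $D(h)\ge\Delta(x)/(16\sqrt\kappa)$. ∎

### 3.3 Inexact steps and nonconvex functions

In this subsection $s=1$.

For convex $f$, the implicit equation need only be solved to a fixed relative accuracy. Suppose that $g\in\partial\Phi(p)$ and $\|p+hg\|\le\sigma\|p\|$ with $\sigma<1$. Then

$$f(x)-f(x+p)=-\langle g,p\rangle\ge(1-\sigma)\|p\|^2/h .$$

Strong monotonicity of $I+h\,\partial\Phi$ gives $\|p-p_h\|\le\sigma\|p\|$, so the decrease is at least $(1-\sigma)(1+\sigma)^{-2}D(h)$. The step count of Theorem 2 therefore changes only by a constant factor.

The logarithmic dependence on $L$ also persists for stiff functions with mild negative curvature, such as discretized phase-field energies. We measure near-stationarity as in [20].

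**Proposition 3** *Let $f$ be bounded below and have an $L$-Lipschitz gradient. Suppose that $f+\frac\rho2\|\cdot\|^2$ is convex, where $0<\rho\le L$, and write $\hat x=\arg\min_z\{f(z)+\rho\|z-x\|^2\}$. If the $h_k$ are independent and log-uniform on $[1/(12L),1/\rho]$, then the $\mathrm{AVF}_1$ steps are uniquely defined and*

$$\frac1N\sum_{k<N}\mathbb E\,\|\nabla f(\hat x^{(k)})\|^2\le\frac{8\rho\log(12L/\rho)}N\bigl(f(x^{(0)})-\inf f\bigr).$$

*Here $\|x^{(k)}-\hat x^{(k)}\|=\|\nabla f(\hat x^{(k)})\|/(2\rho)$.*

*Proof* Applying Proposition 1 to $f+\frac\rho2\|\cdot-x\|^2$ shows that $\Phi+\frac\rho4\|\cdot\|^2$ is convex and that

$$\langle\nabla f(x),p\rangle-\tfrac\rho4\|p\|^2\le\Phi(p)\le f(x+p)-f(x)+\tfrac\rho4\|p\|^2 .$$

For $h\le1/\rho$, the step is thus the unique maximizer defining $A(h)$, and (7) remains valid.

Put $M=f(x)-f(\hat x)-\rho\|\hat x-x\|^2$. The upper bound on $\Phi$ gives $A(1/\rho)\ge M$. Smoothness gives $M\ge\|\nabla f(x)\|^2/(2L+4\rho)\ge\|\nabla f(x)\|^2/(6L)$. With $a=1/(12L)$, the lower bound on $\Phi$ then gives $A(a)\le a\|\nabla f(x)\|^2\le M/2$. By (7), the expected decrease is at least $M/\log(12L/\rho)$.

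Finally, $\nabla f(\hat x)=2\rho(x-\hat x)$, and the problem defining $\hat x$ is $\rho$-strongly convex. Hence $M\ge\frac\rho2\|x-\hat x\|^2=\|\nabla f(\hat x)\|^2/(8\rho)$. Summing over the steps proves the claim. ∎

## 4 Optimality and other choices

### 4.1 Arbitrary step sizes

In the next theorem the function is fixed before the step sizes are chosen. The bound therefore applies to randomized and adaptive rules, even those that know $f$ completely. The proof is the classical logarithmic-integral argument from rational approximation (cf. [12]).

**Theorem 4** *Let $s,N\ge1$ and $0<\mu<L$. There are a dimension $d$, a quadratic $f$ on $\mathbb R^d$ with Hessian spectrum in $[\mu,L]$, and a point $x^{(0)}\notin X^*$ such that, for all $h_0,\dots,h_{N-1}>0$, $\mathrm{AVF}_s$ satisfies*

$$\Delta_N\ge\tfrac12\exp\Bigl(-\frac{\pi^2sN}{\log\kappa}\Bigr)\Delta_0 .$$

*When $\log\kappa=\pi\sqrt{2sN}$, this gives $\Delta_N\ge\frac14GR\,e^{-\pi\sqrt{2sN}}$.*

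*Proof* For linear $\nabla f$, the $s$-point Gauss rule evaluates the projection in Definition 1 exactly, so $\mathrm{AVF}_s$ is the Gauss collocation method. It multiplies the component with eigenvalue $\lambda$ by $r(h\lambda)$, where $r$ is the diagonal Padé approximant of $e^{-z}$. This function has the form

$$r(z)=\prod_{j=1}^s\frac{z_j-z}{z_j+z},\qquad\operatorname{Re}z_j>0$$

(see [19, Sects. IV.3–IV.5]). In particular $|r|\le1$ on $(0,\infty)$. Splitting the integral at $z=|z_j|$ and expanding the logarithm gives

$$\int_0^\infty\log\Bigl|\frac{z_j+z}{z_j-z}\Bigr|^2\frac{dz}z=8\sum_{m\text{ odd}}\frac{\cos(m\arg z_j)}{m^2}\le\pi^2 .$$

Let $Q(\lambda)=\prod_{k<N}r(h_k\lambda)^2$. Jensen's inequality yields

$$\frac1{\log\kappa}\int_\mu^LQ(\lambda)\,\frac{d\lambda}\lambda\ge\exp\Bigl(-\frac{\pi^2sN}{\log\kappa}\Bigr). \tag{10}$$

Take $\lambda_i=\mu\kappa^{i/d}$, $f(x)=\frac12\sum_{i=1}^d\lambda_ix_i^2$ and $x^{(0)}_i=\lambda_i^{-1/2}$. Then $\Delta_N/\Delta_0=d^{-1}\sum_iQ(\lambda_i)$ is a Riemann sum for the left side of (10). Since $zr'(z)$ is bounded on $(0,\infty)$, $Q$ is Lipschitz in $\log\lambda$ with a constant depending only on $s$ and $N$. For large $d$, the sum is therefore at least half the right side of (10), uniformly in the step sizes.

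The last assertion follows from $GR\le2\sqrt\kappa\,\Delta_0$. ∎

### 4.2 Other discrete gradients

With $m=(x+y)/2$, the Gonzalez discrete gradient is

$$\nabla_{\rm G}f(y,x)=\nabla f(m)+\frac{f(y)-f(x)-\langle\nabla f(m),y-x\rangle}{\|y-x\|^2}(y-x).$$

It coincides with the AVF on quadratics. The Itoh–Abe method updates the coordinates in turn, and an update of length $\delta$ decreases $f$ by $\delta^2/h_k$.

**Theorem 5** *Let $\kappa\ge81$. For each of the following methods there are a $1$-strongly convex, $\kappa$-smooth function on $\mathbb R^2$ and a point $x^{(0)}\notin X^*$ such that the stated bound holds for all positive step sizes and all solutions of (1).*

1. *For the Gonzalez method, $\Delta_k\ge\Delta_0/100$ whenever $k\le\kappa^{1/4}/50$.*
2. *For the Itoh–Abe method, $\Delta_k\ge\Delta_0/4$ whenever $k\le\sqrt\kappa/8$.*

*Proof* For the first claim, let $\Omega$ be the closed unit disc with center $c=(2,0)$, and take

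$$f(x)=\tfrac12\|x\|^2+\tfrac{\kappa-1}2\operatorname{dist}(x,\Omega)^2,\qquad x^{(0)}=(2,1).$$

We have $f(x^{(0)})=5/2$. All iterates therefore lie in the disc of radius $1+\eta$ about $c$, where $\eta=\sqrt{5/(\kappa-1)}\le1/4$. On this disc $x_1\ge3/4$.

Consider a step from $x$ to $y\ne x$. By (1), $\nabla f(m)$ is a multiple of $y-x$. If $m\in\Omega$, then $\nabla f(m)=m\neq0$, so $x$ and $y$ have the same polar angle about the origin. If $m\notin\Omega$, then

$$\tfrac14\|y-x\|^2=\tfrac12\|x-c\|^2+\tfrac12\|y-c\|^2-\|m-c\|^2\le(1+\eta)^2-1\le\tfrac94\eta .$$

In this case the polar angle changes by at most $\frac43\|y-x\|\le4\sqrt\eta\le6\kappa^{-1/4}$.

The initial angle is $\arctan\frac12>0.46$, so the angle exceeds $1/3$ for $k\le\kappa^{1/4}/50$. By symmetry the minimizer lies on the first axis. Strong convexity then gives $\Delta_k\ge\frac12(\frac34\sin\frac13)^2>0.03$, whereas $\Delta_0\le5/2$.

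For the second claim, take the usual narrow valley $f(x)=\frac14(x_1+x_2)^2+\frac\kappa4(x_1-x_2)^2$ and $x^{(0)}=(1,1)$. Every coordinate update preserves $f\le1$, and hence $|x_1-x_2|\le2/\sqrt\kappa$. Each update therefore has length at most $4/\sqrt\kappa$. For $k\le\sqrt\kappa/8$ we still have $x_1+x_2\ge1$, so $f\ge1/4$. ∎

### 4.3 Geometric cycles

Let $s=1$. A *cycle* consists of the $n$ steps $h_k=4^kh_0$, $0\le k<n$, as in the ADI iteration.

**Theorem 6** *Let $f:\mathbb R^d\to\mathbb R$ be convex with $X^*\neq\emptyset$, and let $\zeta\in\partial f(x^{(0)})$. One cycle of $\mathrm{AVF}_1$ satisfies*

$$\Delta_n\le27n\,(\Delta_0-\Delta_n)+h_0\|\zeta\|^2+\frac{\operatorname{dist}(x^{(n)},X^*)^2}{2h_{n-1}}. \tag{11}$$

*Consequently, $\Delta_n\le(1-1/(56n))\Delta_0$ in each of the following cases:*

1. *(S) holds, $h_0=1/(8L)$ and $n=1+\lceil\log_4(32\kappa)\rceil$.*
2. *(C) holds, $\Delta_0\ge\varepsilon GR>0$, $h_0=\varepsilon R/(4G)$ and $n=1+\lceil\log_4(8/\varepsilon^2)\rceil$.*

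The proof is in Appendix A.1. It uses $G$ and $R$ only as upper bounds, so the same cycle can be repeated. This gives the second row of the table in Sect. 1.

For convex quadratics, (11) holds with $27n$ replaced by $1/8$. Indeed, each eigenvalue $\lambda\in[1/h_{n-1},4/h_0]$ meets a step with $1\le h_k\lambda\le4$, which removes at least $8/9$ of its contribution to $\Delta$. The last two terms of (11) cover the other eigenvalues. For general convex functions, the factor $n$ is necessary.

**Theorem 7** *There is an absolute constant $C$ with the following property. For every $n\ge2$, there are a nonsmooth function on $\mathbb R^n$ satisfying (C) and a starting point such that the cycle $h_k=4^k$ of $\mathrm{AVF}_1$ gives*

$$\Delta_0\ge\frac{n^2}{64},\qquad\Delta_0-\Delta_n=n,\qquad h_0G^2+\frac{R^2}{h_{n-1}}\le C .$$

The construction is in Appendix A.2. On this function the cycle removes at most a fraction $64/n$ of the gap. By Theorem 1, $n$ independent log-uniform steps from the same range remove a fixed fraction in expectation once $n$ is large.

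## 5 Summary and discussions

### 5.1 Issue 1: the gain from large steps

Varying the step size lowers the dependence on the condition number from $\sqrt\kappa$ to $\log\kappa$, without momentum or added damping (Theorem 2). Nondifferentiable functions satisfying (C), such as $L^1$-regularized least squares, are minimized at a root-exponential rate (Theorem 3).

The saving in overall cost depends on the solver for the implicit equation. It is realized when the cost of a solve depends only weakly on $h$, as with direct factorizations. We make no claim of superiority over the implicit Euler method.

### 5.2 Issue 2: the limits of the gain

For each fixed order, step-size control can improve the worst-case step count of log-uniform sampling only by a constant factor (Theorem 4). This lower bound concerns the methods of Definition 1, without extrapolation or averaging of iterates.

The choice of discrete gradient matters much more. The AVF and Gonzalez methods obey the same energy law and agree on all quadratics, yet their step counts are logarithmic and polynomial in $\kappa$, respectively (Theorems 2 and 5). Quadratic test problems cannot reveal this difference.

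### 5.3 Issue 3: deterministic schedules

For $s=1$, geometric cycles also give polylogarithmic step counts (Theorem 6). The constant contraction per cycle known from the linear theory does not extend to all convex functions (Theorem 7).

## 6 Concluding remarks

We have determined, up to constant factors for each fixed order, the dimension-free step complexity of AVF methods on the classes (S) and (C) when random or adaptive step sizes are allowed.

It remains open whether a deterministic schedule fixed in advance can attain the optimal counts. Theorem 7 concerns one geometric cycle and does not exclude this. It is also open whether Theorem 6 extends to $s\ge2$.

## Appendix A Analysis of geometric cycles

In this appendix $s=1$. We write $g_k=(x^{(k)}-x^{(k+1)})/h_k$ and $D_k=h_k\|g_k\|^2=\Delta_k-\Delta_{k+1}$.

### A.1 Proof of Theorem 6

We track the symmetric quantity

$$S(x,y)=f(x)+f(y)-2\int_0^1f(x+t(y-x))\,dt\ge0,\qquad S_k=S(x^{(k)},x^{(k+1)}).$$

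It is small for a short step, and for a long step it nearly bounds the remaining gap. The following lemma shows that it cannot grow unless $f$ decreases.

**Lemma 1** *If $h_k=4h_{k-1}$, then $\sqrt{S_k}\le\sqrt{S_{k-1}}+\frac52\sqrt{D_{k-1}+D_k}$.*

*Proof* Put $x=x^{(k)}$, $e=x^{(k+1)}-x^{(k-1)}$ and $\delta=D_{k-1}+D_k$. For $0\le r\le1$, define

$$p(r)=x^{(k-1)}-x+re,\qquad\varphi(r)=\Phi_x(p(r)),\qquad S(r)=S(x,x+p(r)).$$

Then $S(0)=S_{k-1}$ and $S(1)=S_k$. Let $\bar S=\max_{[0,1]}S(r)$.

The averages in (4) do not depend on the orientation of the segment. Hence $g_{k-1}\in\partial\Phi_x(p(0))$ and $g_k\in\partial\Phi_x(p(1))$. The number $X=h_{k-1}\langle g_{k-1},g_k\rangle$ satisfies $|X|\le\frac12\sqrt{D_{k-1}D_k}\le\delta/4$. Therefore

$$\langle g_{k-1},e\rangle=-D_{k-1}-4X\ge-2\delta,\qquad\langle g_k-g_{k-1},e\rangle=D_{k-1}-D_k+3X\le2\delta. \tag{A1}$$

Define

$$V(r)=\varphi(r)-2\int_0^1\bigl(f(x+tp(r))-f(x)\bigr)dt=\varphi(r)+S(r)-f(x+p(r))+f(x).$$

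Suppose first that $f$ is twice continuously differentiable, and write $p=p(r)$ and $H=\nabla^2f(x+tp)$. Differentiation and integration by parts give

$$V'(r)=\int_0^1(1-2t)\langle\nabla f(x+tp),e\rangle\,dt=-\int_0^1t(1-t)\langle Hp,e\rangle\,dt,$$

$$S(r)=\int_0^1t(1-t)\langle Hp,p\rangle\,dt,\qquad\varphi''(r)=\int_0^1t\,\langle He,e\rangle\,dt .$$

Since $H$ is positive semidefinite, the Cauchy–Schwarz inequality gives $|V'|\le\sqrt{S\varphi''}$. For $0<r_0<r_1<1$, it follows that

$$|V(r_1)-V(r_0)|^2\le\bar S\,\bigl(\varphi'(r_1)-\varphi'(r_0)\bigr). \tag{A2}$$

For general convex $f$, apply (A2) to mollifications of $f$, keeping $x$ and $p(\cdot)$ fixed. The mollifications converge locally uniformly and are locally uniformly Lipschitz, so the corresponding $\varphi$, $V$ and $\bar S$ converge. At an interior point $r$, limit points of the derivatives $\varphi'(r)$ are subgradients of the limiting convex function. They therefore lie between $\langle g_{k-1},e\rangle$ and $\langle g_k,e\rangle$. By (A1) and the continuity of $V$,

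$$|V(r)-V(0)|\le\sqrt{2\delta\bar S}\qquad(0\le r\le1).$$

By (A1) we also have $\varphi(r)-\varphi(0)\ge-2\delta$. Convexity and $f(x^{(k+1)})\le f(x^{(k-1)})$ give $f(x+p(r))\le f(x+p(0))$. The second expression for $V$ now yields

$$\bar S\le S_{k-1}+2\delta+\sqrt{2\delta\bar S}.$$

Solving this quadratic inequality gives $\sqrt{\bar S}\le\sqrt{S_{k-1}}+\frac{1+\sqrt5}2\sqrt{2\delta}$, which implies the claim. ∎

*Proof of Theorem 6* Let $T=\sum_{k<n}D_k=\Delta_0-\Delta_n$. Summing Lemma 1 and applying the Cauchy–Schwarz inequality gives $\sqrt{S_{n-1}}\le\sqrt{S_0}+\frac52\sqrt{2nT}$. Hence

$$S_{n-1}\le2S_0+25nT. \tag{A3}$$

On the first segment, the subgradient inequality at $x^{(0)}$ and $f(x^{(1)})\le f(x^{(0)})$ give

$$2S_0\le2\|\zeta\|\,\|x^{(1)}-x^{(0)}\|\le h_0\|\zeta\|^2+D_0. \tag{A4}$$

On the last segment $u$, integrate $f(z)\ge f(u(t))+\langle\xi(t),z-u(t)\rangle$ over $t$. Use $u(t)=x^{(n)}-(1-t)u'$ and $\langle\xi,u'\rangle=(f\circ u)'$, and integrate by parts. This gives

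$$f(z)\ge f(x^{(n)})-S_{n-1}+\langle g_{n-1},z-x^{(n)}\rangle .$$

Taking for $z$ the minimizer nearest to $x^{(n)}$, we obtain

$$\Delta_n\le S_{n-1}+\frac{D_{n-1}}2+\frac{\operatorname{dist}(x^{(n)},X^*)^2}{2h_{n-1}}. \tag{A5}$$

Inequalities (A3)–(A5) imply (11).

In case 1 we have $h_{n-1}\ge4/\mu$, and in case 2 we have $h_{n-1}\ge2R/(\varepsilon G)$. In both cases, each of the last two terms of (11) is at most $\Delta_0/4$. Thus $(27n+1)T\ge\Delta_0/2$, and $T\ge\Delta_0/(56n)$. ∎

### A.2 Proof of Theorem 7

We prescribe the iterates and then build the function. Each step will descend a steep wall, cross a sloping floor and climb the next wall. The floor sinks quadratically in $k$, while the values at the iterates decrease only linearly.

**The iterates.** The matrix $((3/4)^{|j-k|})_{j,k}$ has smallest eigenvalue at least $1/7$, the minimum of its Toeplitz symbol. Choose a basis $g_0,\dots,g_{n-1}$ of $\mathbb R^n$ with

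$$\langle g_j,g_k\rangle=2^{-j-k}(3/4)^{|j-k|},$$

and put $x^{(0)}=0$ and $x^{(k+1)}=x^{(k)}-4^kg_k$. An affine function $\psi$ is determined by its values at $x^{(0)},\dots,x^{(n)}$, which can be arbitrary. Its gradient satisfies

$$\|\nabla\psi\|^2\le7\sum_{k<n}4^{-k}\bigl(\psi(x^{(k+1)})-\psi(x^{(k)})\bigr)^2. \tag{A6}$$

Let $q_{kj}=\langle g_k,x^{(j)}-x^{(k)}\rangle+j-k$. For $m\ge0$,

$$q_{k,k+m}=-\sum_{i=0}^{m-1}\bigl((\tfrac32)^i-1\bigr)\le-\frac{m(m-1)}4,\qquad q_{k,k-m}=-\sum_{i=1}^m\bigl(1-(\tfrac38)^i\bigr)\le0 .$$

**The affine pieces.** Put $\gamma_k=(k+2)^2/64$ for $k\ge-1$. For $k\ge0$, put

$$\theta_k=1+\frac4{k+2},\qquad v_k=\frac1{3(k+2)^2},\qquad w_k=\theta_kv_k .$$

These numbers satisfy

$$\gamma_k(\theta_k-1)=\gamma_{k+1}-\gamma_{k-1},\qquad\gamma_k(\theta_k-1)^2=\tfrac14,\qquad v_k\le w_k\le\tfrac14,\qquad w_k\gamma_k\le\tfrac1{64}.$$

Let $\ell$ be the affine function with $\ell(x^{(k)})=-k-\gamma_k$. For $0\le k\le n$, let $W_k$ be the affine function with

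$$W_k(x^{(k)})=\gamma_k,\qquad W_k(x^{(k-1)})=\gamma_k(1-1/v_k),\qquad W_k(x^{(k+1)})=\gamma_k(1-1/w_k),$$

and with value zero at all other vertices. Conditions at indices outside $0,\dots,n$ are omitted.

For $0\le k<n$, put $\sigma_k=(1-w_k)\gamma_k+(1-v_{k+1})\gamma_{k+1}$, so that $\sigma_k\ge\frac32\gamma_k$. Define the affine function $Z_k$ by

$$(1-w_k-v_{k+1})Z_k(z)=\langle g_k,z-x^{(k)}\rangle-k-\sigma_k-\ell(z)-w_kW_k(z)-v_{k+1}W_{k+1}(z). \tag{A7}$$

At $z=x^{(j)}$, the right side of (A7) takes the following values.

- For $j=k$ and $j=k+1$, it is $0$.
- For $j=k-1$, it is $-\frac58+\gamma_k(\theta_k-1)-(\gamma_{k+1}-\gamma_{k-1})+v_{k+1}\gamma_{k+1}\le-\frac58+\frac1{64}$.
- For $j=k+2$, it is $-\frac12+\gamma_{k+1}(\theta_{k+1}-1)^2/\theta_{k+1}+w_k\gamma_k\le-\frac12+\frac14+\frac1{64}$.
- For $j\le k-2$, it is $q_{kj}+\gamma_j-\sigma_k\le0$.
- For $j=k+m$ with $m\ge3$, it is $q_{kj}+\gamma_j-\sigma_k\le-\frac{m(m-1)}4+\frac{3m^2}{64}\le0$. Here we used $\gamma_{k+m}\le\frac32\gamma_k+\frac{3m^2}{64}$.

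Thus $Z_k\le0$ on the whole polygon through the iterates, and $Z_k=0$ on its $k$-th segment.

**The function.** Define

$$f(z)=\max\Bigl\{\ell(z)+\max_kW_k(z),\ \ \ell(z)+\max_kZ_k(z),\ \ \|z\|-2^n+\ell(x^{(n)})\Bigr\}.$$

This function is convex and coercive. On the polygon we have $\|z\|<2^n$ and $\ell(z)\ge\ell(x^{(n)})$, so the third term is inactive there.

At parameter $t\in[0,1]$ on the $k$-th segment,

$$W_k=\gamma_k\Bigl(1-\frac t{w_k}\Bigr),\qquad W_{k+1}=\gamma_{k+1}\Bigl(1-\frac{1-t}{v_{k+1}}\Bigr),$$

and all other $W_j$ are nonpositive. Hence $\ell+W_k$, $\ell+Z_k$ and $\ell+W_{k+1}$ attain the maximum on consecutive intervals of lengths $w_k$, $1-w_k-v_{k+1}$ and $v_{k+1}$. Their gradients form a selection of $\partial f$, and by (A7) its average is $g_k$. By the uniqueness in Proposition 1, the points $x^{(k)}$ are the $\mathrm{AVF}_1$ iterates.

We have $f(x^{(k)})=-k$, so $\Delta_0-\Delta_n=n$. At the midpoint of the last segment, $f=\ell\le-\gamma_{n-1}\le-n^2/64$. Hence $\Delta_0\ge n^2/64$.

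It remains to bound $G$ and $R$. The increment of $\ell$ on the $k$-th segment is $O(k+1)$. The increments of $W_k$ are $O((k+2)^4)$ and vanish outside segments $k-2,\dots,k+1$. By (A6), the gradients of $\ell$ and $W_k$ are bounded by an absolute constant, and by (A7) so are those of $Z_k$. Thus $G=O(1)$. Finally, $\{f\le0\}$ lies in the ball of radius $2^n+n+\gamma_n$ about the origin, so $R^2=O(4^n)=O(h_{n-1})$. ∎
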